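\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\En}{\mathbf{E}_n}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Instantaneous error of monomial moment models on $[-1,1]$:\\
A short convergence proof for smooth dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we give a short proof of the convergence theorem of Zhang, Ringh, Hu, and Karlsson for moment-based models of multi-agent systems. The theorem concerns noninteracting agents on $[-1,1]$, driven by a vector field of class $\mathbf C^3$, whose monomial moment equations are closed by best uniform approximation. It states that the instantaneous error of the closed model tends to zero as the number of moments grows. We derive this from an induction on the Chebyshev recurrence and from Bessel's inequality. The argument also saves one derivative: for a vector field of class $\mathbf C^{\ell+2}$, $\ell\ge0$, and moments up to degree $n$, the instantaneous error is $o(n^{-\ell})$, uniformly over all probability distributions of the agents. A separate argument shows that class $\mathbf C^1$ is enough for this error to tend to zero.
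\end{abstract}

\section{Introduction}

Crowds, swarms, and other large groups of identical agents are usually described by their distribution rather than by the individual states. The distribution obeys a kinetic equation (see, e.g., \cite{dobrushin}), and a classical way to get a finite dimensional model is to retain only finitely many of its moments (see, e.g., \cite{bourgault}). The equations for these moments are in general not closed, so they have to be approximated.

Zhang, Ringh, Hu, and Karlsson \cite{zhang} close the equations by function approximation. For agents on $[-1,1]$ with dynamics $\dot x_i=f(x_i)$ and moments
\[
m_k=\frac1N\sum_{i=1}^N x_i^k,\quad\text{for } k=0,\ldots,n,
\]
they replace each function $kx^{k-1}f(x)$ by its best uniform polynomial approximation of degree at most $n$. This gives a linear model for the moments. Their convergence theorem \cite[Thm.~9]{zhang} says that if $f\in\mathbf C^3[-1,1]$ and $n=4M$, then the Euclidean norm of the instantaneous error of the model tends to zero as $M\to\infty$. For $f\in\mathbf C^{\ell+3}[-1,1]$ it is $o(M^{-\ell})$ \cite[Cor.~10]{zhang}. The difficulty is that $k$ runs all the way up to $n$, so the functions to be approximated change with the degree.

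The proof in \cite{zhang}, which is the only one we know of, approximates $x^{k-1}$ and $f$ separately and multiplies the approximants. It rests on eight auxiliary statements. Two are imported: a Jackson theorem \cite{powell} and the Newman--Rivlin bound for monomials \cite{newman}. The others include parity relations between best approximation errors, a monotonicity property of binomial tails, and an estimate by Stirling's formula.

In this work, we instead expand $f$ in Chebyshev polynomials $T_r$ and estimate the approximation error of $x^jT_r$ by induction on $j$. Raising $j$ by one multiplies our bound by $5/4$, whereas raising $n$ by one divides it by $2$. One inequality therefore covers all $j\le n$, and none of the results just listed is needed. The same few lines give both the theorem and the rates, along all degrees $n$ and with one derivative fewer.

The ingredients are classical. Newman and Rivlin \cite{newman} related the approximation of monomials to coin tossing. Sachdeva and Vishnoi \cite[Sec.~3.1]{sachdeva} approximate monomials by reading the Chebyshev recurrence as a random walk and applying a Chernoff bound (see also \cite{carne,saibaba}), and theirs is the argument closest to ours. Our induction is Chernoff's exponential moment method \cite{chernoff} for the same walk, started at an arbitrary $r$ and applied directly to the approximation error. Splitting at half the degree, and the final passage from the largest component to the Euclidean norm, are retained from \cite{zhang}.

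The paper is organized in the following way. Section~\ref{sec:background} collects elementary facts on polynomial approximation, and Section~\ref{sec:model} recalls the moment model and its errors. Section~\ref{sec:convergence} proves the convergence theorem, and Section~\ref{sec:conclusion} concludes. The proof of the theorem consists of Lemmas~\ref{lem:tail}, \ref{lem:induction}, and~\ref{lem:uniform} and the lines following Theorem~\ref{thm:main}. Propositions~\ref{prop:trajectory} and~\ref{prop:C1} are supplements and are not used in it.

\section{Background}\label{sec:background}

Here we fix notation and recall the few facts that the proof needs. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The $s$ times continuously differentiable functions on $K$ are denoted by $\mathbf C^s(K)$, and the finite nonnegative measures on $K$ by $\mathcal M_+(K)$.

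\subsection{Best uniform approximation}

Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$, and for a continuous function $g$ on $[-1,1]$ put
\[
\En(g):=\min_{p\in\mathcal P_n}\|g-p\|_\infty .
\]
Being the distance to a linear subspace, $\En$ is a seminorm. It vanishes on $\mathcal P_n$ and satisfies $\En(g)\le\|g\|_\infty$.

\subsection{Chebyshev series}

For $r\in\mathbb Z$, the Chebyshev polynomial $T_r$ is defined by $T_r(\cos\theta)=\cos r\theta$. It has degree $|r|$, it is bounded in modulus by $1$ on $[-1,1]$, and the addition formula for the cosine gives
\begin{equation}\label{eq:recurrence}
xT_r=\tfrac12\,(T_{r+1}+T_{r-1}).
\end{equation}
The following is a standard consequence of Bessel's inequality.

\begin{lemma}\label{lem:tail}
Let $f\in\mathbf C^s[-1,1]$ for an integer $s\ge1$. Then $f=\sum_{r\ge0}c_rT_r$, where $\sum_{r\ge0}|c_r|<\infty$ and
\[
\sum_{r>n/2}|c_r|=o(n^{1/2-s})\quad\text{as } n\to\infty .
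\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\section{Moment models and their errors}\label{sec:model}

We recall the setting of \cite{zhang}. Suppose that $N$ agents $x_i(t)$ stay in a compact set $K\subset\mR^d$, and let $\mu_t=\frac1N\sum_{i}\delta_{x_i(t)}$ be their distribution. Given kernel functions $\phi_0,\ldots,\phi_n\in\mathbf C^1(K)$, the moment vector $m(t)\in\mR^{n+1}$ has the entries $m_k(t)=\int_K\phi_k\,d\mu_t$.

\subsection{The instantaneous error}

If $\dot x_i=f(x_i)$ with $f$ Lipschitz, then by the chain rule
\begin{equation}\label{eq:true}
\dot m_k=\int_K(\partial_x\phi_k)f\,d\mu_t .
\end{equation}
For a general $\mu_t\in\mathcal M_+(K)$ we take \eqref{eq:true} as the definition of $\dot m$. A matrix $A=[a^k_j]_{k,j=0}^n$ defines the linear model $\dot{\overline m}=A\overline m$ and the approximation errors
\begin{equation}\label{eq:eps}
\varepsilon_k:=(\partial_x\phi_k)f-\sum_{j=0}^n a^k_j\phi_j .
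\end{equation}
The \emph{instantaneous error} is the difference $\dot m-Am$ between the true velocity and the model velocity at the same moment vector. Its $k$th entry is $\int_K\varepsilon_k\,d\mu_t$, and hence
\begin{equation}\label{eq:residual}
\|\dot m-Am\|\le\mu_t(K)\Big(\sum_{k=0}^n\|\varepsilon_k\|_\infty^2\Big)^{1/2}.
\end{equation}
The left-hand side is the quantity written $\|\dot{\overline m}^M-\dot m^M\|$ in \cite[Thm.~9]{zhang}; see the first equality in the proof given there.

\subsection{The error in the trajectories}

The error bounds \cite[Thms.~3 and~5]{zhang} describe how the instantaneous error propagates in time. For completeness we note that both come from one classical estimate (cf.\ \cite{soderlind}) involving the logarithmic norm $\nu[A]=\max_{\|v\|=1}v^TAv$.

\begin{prop}\label{prop:trajectory}
Let $V$ be a $\mathbf C^1$ vector field on $\mR^{n+1}$ with $\nu[\nabla V]\le\zeta$ on a convex set $D$. Let $m,\overline m:[0,t_f]\to D$ be $\mathbf C^1$ curves with $\dot{\overline m}=V(\overline m)$ and $\|\dot m-V(m)\|\le\bar\varepsilon$. Then for $t\in[0,t_f]$ the difference $\Delta=m-\overline m$ satisfies
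\[
\|\Delta(t)\|\le e^{\zeta t}\|\Delta(0)\|+\bar\varepsilon\int_0^te^{\zeta u}\,du .
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:trajectory}.
\end{proof}

For the linear model, take $V(z)=Az$, $D=\mR^{n+1}$, $\zeta=\nu[A]$, and $\bar\varepsilon=(\sum_k\|\varepsilon_k\|_\infty^2)^{1/2}$. This gives \cite[Thm.~3]{zhang}.

For interacting agents, $\dot x_i=\frac1N\sum_jg(x_i,x_j)$, the model is $V_k(z)=\sum_{i,j}b^k_{i,j}z_iz_j$, with errors
\[
\varepsilon_k(x,y)=\partial_x\phi_k(x)\,g(x,y)-\sum_{i,j}b^k_{i,j}\phi_i(x)\phi_j(y).
\]
Now $\dot m_k-V_k(m)=\iint\varepsilon_k\,d\mu_t\,d\mu_t$, so the same formula for $\bar\varepsilon$ applies. Moreover $\nabla V(z)=\sum_iz_i\widetilde B_i$ with $\widetilde B_i=[b^k_{i,j}+b^k_{j,i}]_{k,j}$. Since $\nu$ is subadditive, for compact convex $D$ we may take $\zeta=\max_{z\in D}\sum_i\nu[z_i\widetilde B_i]$, which gives \cite[Thm.~5]{zhang}.\footnote{Here $D$ has to contain the true trajectory as well as the approximate one. The proof in \cite{zhang} also uses this. It is automatic for the choice suggested there, where $D$ consists of the moment vectors of all probability measures on $K$.}

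\section{Convergence for monomial kernels on $[-1,1]$}\label{sec:convergence}

From now on $K=[-1,1]$, the agents do not interact, and $\phi_k(x)=x^k$ for $k=0,\ldots,n$. We write $m^{(n)}$ for the moment vector. Let $A_n$ be the matrix whose $k$th row holds the coefficients of the best uniform approximation of $f\partial_x\phi_k$ from $\mathcal P_n$. With this choice $\varepsilon_0=0$ in \eqref{eq:eps}, and \eqref{eq:residual} becomes
\begin{equation}\label{eq:reduction}
\|\dot m^{(n)}-A_nm^{(n)}\|\le\mu_t(K)\,R_n(f),
\end{equation}
where
\[
R_n(f):=\Big(\sum_{k=1}^nk^2\,\En(x^{k-1}f)^2\Big)^{1/2}.
\]
Thus we need to bound $\En(x^jf)$ uniformly in $j\le n$. We begin with the case where $f$ is a Chebyshev polynomial.

\begin{lemma}\label{lem:induction}
For all integers $n,j\ge0$ and $r\in\mathbb Z$,
\[
\En(x^jT_r)\le2^{-n}\big(\tfrac54\big)^j\,(2^r+2^{-r}).
\]
\end{lemma}

\begin{proof}
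We use induction on $j$. For $j=0$ the left-hand side is zero if $|r|\le n$, and otherwise it is at most $1\le2^{|r|-n}$. If the bound holds for $j$ and all $r$, then by \eqref{eq:recurrence}
\begin{align*}
\En(x^{j+1}T_r)&\le\tfrac12\En(x^jT_{r+1})+\tfrac12\En(x^jT_{r-1})\\
&\le2^{-n}\big(\tfrac54\big)^j\cdot\tfrac12\big(2+\tfrac12\big)(2^r+2^{-r}),
\end{align*}
which is the bound for $j+1$.
\end{proof}

Summing over the Chebyshev series gives the general case.

\begin{lemma}\label{lem:uniform}
Let $f\in\mathbf C^s[-1,1]$ for an integer $s\ge1$. Then
\[
\max_{0\le j\le n}\En(x^jf)=o(n^{1/2-s})\quad\text{as } n\to\infty .
\]
\end{lemma}

\begin{proof}
Let $0\le j\le n$. For $0\le r\le n/2$, Lemma~\ref{lem:induction} gives $\En(x^jT_r)\le2\rho^n$, where $\rho=5/(4\sqrt2)<1$. For $r>n/2$ we use only $\|x^jT_r\|_\infty\le1$. With the expansion in Lemma~\ref{lem:tail},
\[
\En(x^jf)\le2\rho^n\sum_{r\ge0}|c_r|+\sum_{r>n/2}|c_r| .
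\]
The right-hand side does not depend on $j$. Its first term decays exponentially and its second term is $o(n^{1/2-s})$.
\end{proof}

We have now arrived at the main result.

\begin{thm}\label{thm:main}
Let $f\in\mathbf C^{\ell+2}[-1,1]$ for an integer $\ell\ge0$. Then $R_n(f)=o(n^{-\ell})$. Consequently, for every $\mu_t\in\mathcal M_+([-1,1])$,
\[
\lim_{n\to\infty}n^\ell\,\|\dot m^{(n)}-A_nm^{(n)}\|=0,
\]
and the convergence is uniform over all probability measures $\mu_t$ on $[-1,1]$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:uniform} with $s=\ell+2$,
\[
R_n(f)\le n^{3/2}\max_{0\le j\le n}\En(x^jf)=o(n^{-\ell}).
\]
The remaining claims follow from \eqref{eq:reduction}.
\end{proof}

Taking $n=4M$ and replacing $\ell$ by $\ell+1$, we recover \cite[Thm.~9]{zhang} (the case $\ell=0$ below) and \cite[Cor.~10]{zhang}, each with an extra factor $M$.

\begin{cor}\label{cor:original}
Let $f\in\mathbf C^{\ell+3}[-1,1]$ for an integer $\ell\ge0$, and let $\mu_t\in\mathcal M_+([-1,1])$. Then
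\[
\lim_{M\to\infty}M^{\ell+1}\,\|\dot m^{(4M)}-A_{4M}m^{(4M)}\|=0 .
\]
\end{cor}

If no rate is required, one more derivative can be saved by a density argument. Unlike the proof above, this uses Jackson's theorem.

\begin{prop}\label{prop:C1}
If $f\in\mathbf C^1[-1,1]$, then $R_n(f)\to0$. Hence the conclusion of Theorem~\ref{thm:main} with $\ell=0$ holds for such $f$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:C1}.
\end{proof}

\begin{remark}
As in \cite{zhang}, these limits concern the instantaneous error. To deduce convergence of the trajectories from Proposition~\ref{prop:trajectory}, one would also have to control $\nu[A_n]$ as $n$ grows. We make no claim about this.
\end{remark}

\section{Conclusions and future directions}\label{sec:conclusion}

For noninteracting agents on $[-1,1]$ with a $\mathbf C^2$ vector field, convergence of the instantaneous error of the monomial moment model follows from the Chebyshev recurrence and Bessel's inequality. The same argument gives rates for smoother vector fields, and it contains the convergence theorem of \cite{zhang} and its corollary.

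Two questions raised in \cite{zhang} are not addressed here: whether the approximate moment trajectories converge, and whether the distributions reconstructed from them do. For the first, it would be useful to know how small the instantaneous error can be made under a bound on $\nu[A]$ that is independent of $n$.

\appendix

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

The function $F(\theta)=f(\cos\theta)$ is even, $2\pi$-periodic, and of class $\mathbf C^s$. Let $\sum_{r\ge0}c_r\cos r\theta$ be its Fourier series. Integrating by parts $s$ times and applying Bessel's inequality to $F^{(s)}$ gives $\sum_rr^{2s}c_r^2<\infty$. By the Cauchy--Schwarz inequality,
\[
\sum_{r>n/2}|c_r|\le\Big(\sum_{r>n/2}r^{-2s}\Big)^{1/2}\Big(\sum_{r>n/2}r^{2s}c_r^2\Big)^{1/2}.
\]
The first factor is $O(n^{1/2-s})$ and the second tends to zero. In particular the series converges absolutely and uniformly. Its sum is continuous and has the same Fourier coefficients as $F$, so it equals $F$. \hfill$\square$

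\subsection{Proof of Proposition~\ref{prop:trajectory}}\label{app:trajectory}

Since $D$ is convex,
\begin{align*}
\Delta^T\big(V(m)-V(\overline m)\big)&=\int_0^1\Delta^T\nabla V(\overline m+\lambda\Delta)\Delta\,d\lambda\\
&\le\zeta\|\Delta\|^2 .
\end{align*}
Hence $\Delta^T\dot\Delta\le\zeta\|\Delta\|^2+\bar\varepsilon\|\Delta\|$, and wherever $\Delta\ne0$ we have
\[
\frac{d}{dt}\big(e^{-\zeta t}\|\Delta\|\big)\le\bar\varepsilon e^{-\zeta t}.
\]
Let $t_0$ be the last zero of $\Delta$ in $[0,t]$, or $t_0=0$ if there is none. Integration over $(t_0,t)$ gives
\[
\|\Delta(t)\|\le e^{\zeta(t-t_0)}\|\Delta(t_0)\|+\bar\varepsilon\int_0^{t-t_0}e^{\zeta u}\,du .
\]
The first term is either zero or $e^{\zeta t}\|\Delta(0)\|$, and the integral can only increase if it is extended to $[0,t]$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:C1}}\label{app:C1}

Jackson's theorem (see, e.g., \cite{powell}) provides an absolute constant $C$ with the following property. For every $2\pi$-periodic $\mathbf C^1$ function $G$ and every $n\ge1$, some trigonometric polynomial of degree at most $n$ is uniformly within $C\|G'\|_\infty/n$ of $G$. Applying this to $G(\theta)=g(\cos\theta)$ and taking even parts, we get
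\begin{equation}\label{eq:jackson}
\En(g)\le\frac Cn\,\big\|\sqrt{1-x^2}\,g'\big\|_\infty\quad\text{for } g\in\mathbf C^1[-1,1].
\end{equation}

Fix $\delta>0$. By the Weierstrass theorem there is a polynomial $p$ with $\|f'-p\|_\infty\le\delta/2$. After adding to $p$ the mean value of $f'-p$, we have $\|f'-p\|_\infty\le\delta$ and $\int_{-1}^1(f'-p)\,dx=0$. Put $q(x)=f(-1)+\int_{-1}^xp(y)\,dy$ and $h=f-q$. Then $h(\pm1)=0$ and $|h'|\le\delta$, so with $u=x^2$,
\[
|h(x)|\le\delta(1-|x|)\le\delta(1-u).
\]
The binomial theorem gives $\binom{a+b}{b}u^a(1-u)^b\le1$ for integers $a,b\ge0$. Therefore, for $k\ge1$,
\[
(1-x^2)(x^{k-1}h')^2\le\delta^2u^{k-1}(1-u)\le\delta^2/k,
\]
and for $k\ge2$,
\begin{align*}
(1-x^2)\big((k-1)x^{k-2}h\big)^2&\le\delta^2(k-1)^2u^{k-2}(1-u)^3\\
&\le\delta^2(k-1)^2\big/\tbinom{k+1}{3}\le6\delta^2/k .
\end{align*}
Since $1+\sqrt6<4$, the product rule and \eqref{eq:jackson} give
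\[
k\,\En(x^{k-1}h)\le4C\delta\sqrt k/n\le4C\delta/\sqrt n
\]
for $1\le k\le n$. Thus $R_n(h)\le4C\delta$ for every $n\ge1$. Now $R_n$ is a seminorm, and $R_n(q)\to0$ by Theorem~\ref{thm:main}. It follows that $\limsup_{n\to\infty}R_n(f)\le4C\delta$, and $\delta$ was arbitrary. \hfill$\square$

\end{document}
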